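# ASYMPTOTICALLY SHORTEST EQUAL-TAILED CONFIDENCE INTERVALS FOR DECONVOLUTION WITH ANY KNOWN ERROR DISTRIBUTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $Y=X+\varepsilon$, where the law of $\varepsilon$ is known and the density $f$ of $X$ lies in a known Hölder ball. With no condition on $\varepsilon$, we construct an equal-tailed confidence interval for $\sum_0^l a_jf^{(j)}(x_0)$ that is valid in finite samples. Its length is minimax among equal-tailed intervals up to a factor $1+O(n^{-\delta})$, where $\delta>0$ does not depend on the error law. This holds on the whole ball and, simultaneously, on polynomially small neighborhoods of every density. Whenever the global minimax length tends to zero, it is attained by a linear estimator that is asymptotically normal at every $f$ with $f(x_0)>0$.

We also find the best possible exponent of this length in two classes: ordinary smooth errors of order $\beta>3/2$ with $q\ge1$ moments, and supersmooth errors with a logarithmic moment.

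KEY WORDS: Asymptotic normality, confidence interval, deconvolution, local minimaxity, modulus of continuity.

Abbreviated title: Shortest intervals for deconvolution

AMS subject classification: Primary 62G15; secondary 62G07, 60F05.

## 1. INTRODUCTION

Let $Y_1,\dots,Y_n$ be independent copies of
$$Y=X+\varepsilon. \tag{1.1}$$
Here $X$ has an unknown density $f$. The error $\varepsilon$ is independent of $X$ and has a known law $\mu$ with characteristic function $\phi$. Our goal is a confidence interval for
$$\theta(f)=\sum_{j=0}^l a_jf^{(j)}(x_0),\qquad a_l\ne0. \tag{1.2}$$

For this purpose Fan (1991b) proved central limit theorems for the Fourier kernel estimator. He treated ordinary smooth and supersmooth errors separately, with an extra condition on $\phi'$ in the first case and on the phase of $\phi$ in the second. His intervals are undersmoothed, and in the supersmooth case their width diverges. Finer limit theorems and confidence bands for classes of errors were given by van Es and Uh (2005), Bissantz et al. (2007) and Kato and Sasaki (2018). Rates of estimation are due to Carroll and Hall (1988) and Fan (1991a), and, for certain $\phi$ with zeros, to Belomestny and Goldenshluger (2021).

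The underlying question is for which errors a normal approximation yields the best possible interval. We show that, for equal-tailed intervals over a Hölder ball, it does so for every error law (Theorems 2.1 and 2.2). The law may be discrete, singular or without moments, and $\phi$ may vanish. Theorems 2.3 and 2.4 then determine, under moment conditions, how short the best interval can be within Fan's two classes.

The closest earlier results concern linear functionals on convex sets.

- In Gaussian models, Donoho (1994) and Armstrong and Kolesár (2018) expressed optimal intervals through a modulus of continuity.
- For i.i.d. data, Donoho and Liu (1991), Juditsky and Nemirovski (2009) and Polyanskiy and Wu (2019) showed that such a modulus gives the optimal accuracy up to a constant factor. Our duality argument is adapted from the last two papers.
- Ignatiadis and Wager (2022) proposed localizing with a Kolmogorov–Smirnov band and then using an affine estimator, and they proved asymptotic coverage. We borrow this two-stage design.

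The new point in Theorem 2.1 is that the constant factor is one, whatever the error law. The difficulty is that rare observations could carry a fixed share of the information, which would make the problem Poissonian rather than Gaussian. We use translation invariance to exclude this, both in the lower bound and in the estimator.

We write $\hat u(t)=\int e^{ity}u(y)\,dy$, and likewise for measures. The letters $c,C$ denote positive constants that may change from line to line.

## 2. SHORTEST INTERVALS AND ASYMPTOTIC NORMALITY

Let $p_f=f*\mu$ be the density of $Y$, and $P_f$ its distribution function. Write $E_fg$ and $\mathrm{sd}_fg$ for the mean and standard deviation of $g(Y)$. For a convex class $\mathcal G$ put
$$D(f_0,f_1)^2=\int\frac{(p_{f_1}-p_{f_0})^2}{(p_{f_0}+p_{f_1})/2},$$
$$\omega_{\mathcal G}(\rho)=\sup\{\theta(f_1)-\theta(f_0):f_0,f_1\in\mathcal G,\ D(f_0,f_1)\le\rho\}.$$
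Being a Csiszár divergence, $D^2$ is jointly convex and does not increase under convolution. Let $\kappa_h$ be the uniform density on $[-h/2,h/2]$. Our only assumption concerns the class $\mathcal F$ and the functional $\theta$.

**Assumption C:**

i) $\mathcal F$ is a convex set of densities bounded by $B$, and it is closed under convolution with probability measures.

ii) $\theta$ is affine and bounded on $\mathcal F$. For some $s\in(0,1]$, $|\theta(f*\kappa_h)-\theta(f)|\le B_1h^s$ for all $f\in\mathcal F$ and $h\le1$.

iii) In the error-free model $\varepsilon=0$, we have $\omega_{\mathcal F}(\rho)\ge c\rho^{2r}$ for $\rho\le1$, where $0<r<s$.

The main example is the *Hölder setting*. Let $m>l$, and let $k$ be the largest integer strictly below $m$. The functional is (1.2), and $\mathcal F$ consists of all densities on $\mathbb R$ with
$$\|f\|_m=\max_{j\le k}\|f^{(j)}\|_\infty+\sup_{x\ne y}\frac{|f^{(k)}(x)-f^{(k)}(y)|}{|x-y|^{m-k}}\le B.$$
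Assumption C then holds with $s=\min(m-l,1)$ and $r=(m-l)/(2m+1)$. To check iii), take a smooth compactly supported $\psi$ with $\int\psi=0$ and $\psi^{(l)}(0)\ne0$. Perturb a wide Cauchy density by $\pm\Delta_b$, where
$$\Delta_b(x)=cb^m\psi((x-x_0)/b). \tag{2.1}$$

A second example is $\theta(f)=\int_{-\infty}^{x_0}f$ on all densities bounded by $B$. Here $s=1$ and $r=1/2$.

Fix $\alpha\in(0,1/2)$, and put $z=\Phi^{-1}(1-\alpha)$ and $\rho_n=2z/\sqrt n$. A possibly randomized interval $I=[A_-,A_+]$ is *valid on $\mathcal G$* if
$$\Pr\nolimits_f(A_->\theta(f))\le\alpha\quad\text{and}\quad\Pr\nolimits_f(A_+<\theta(f))\le\alpha\qquad\text{for all }f\in\mathcal G.$$
The *minimax length* $\ell_n(\mathcal G)$ is the infimum of those $\ell$ for which some interval valid on $\mathcal G$ satisfies $\Pr_f(|I|>\ell)\le1/n$ throughout $\mathcal G$.

For a distribution function $P$, define the neighborhood
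$$\mathcal G(P,\eta)=\{f\in\mathcal F:\|P_f-P\|_\infty\le\eta\}.$$
For $\eta\ge1$ this is all of $\mathcal F$.

Let $w\in\mathcal F$ be a fixed member of $\mathcal F$ convolved with the standard normal law. Then $p_w$ is positive and continuous. With $c_\mu=\min_{|y|\le1/2}p_w(y)$,
$$\kappa_h\le p_w/(c_\mu h),\qquad 0<h\le1. \tag{2.2}$$
Every mixture of translates of $w$ lies in $\mathcal F$, so (2.2) can be used anywhere on the line. It gives the next two lemmas. The first makes the likelihood ratio of a hard pair uniformly close to one. The second makes a nearly optimal kernel bounded.

**Lemma 2.1:** Suppose Assumption C holds. Let $h,\lambda\in(0,1]$, and let $f_0,f_1\in\mathcal F$ satisfy $D(f_0,f_1)\le\rho$. There is $\bar w\in\mathcal F$ such that the densities $f_i'=(1-\lambda)f_i*\kappa_h+\lambda\bar w$ satisfy $D(f_0',f_1')\le\rho$ and
$$|p_{f_1'}-p_{f_0'}|\le\frac{\rho}{\sqrt{c_\mu h\lambda}}\cdot\frac{p_{f_0'}+p_{f_1'}}2 .$$

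**Lemma 2.2:** Suppose Assumption C holds. Let $h,\lambda\in(0,1]$ and $\rho>0$, let $\mathcal G=\mathcal G(P,\eta)$ be nonempty, and put $\mathcal G^+=\mathcal G(P,\eta+Bh+\lambda)$. For each $\Omega>\omega_{\mathcal G^+}(\rho)$ there is a function $g$ with
$$|E_fg-\theta(f)|+\frac\rho2\,\mathrm{sd}_fg\le\frac\Omega2+B_1h^s\qquad(f\in\mathcal G), \tag{2.3}$$
$$\operatorname{osc}g:=\sup g-\inf g\le\frac{3\Omega}{\rho\sqrt{c_\mu h\lambda}}. \tag{2.4}$$

We can now define the interval. Let $n\ge2/\alpha$ and $1\le n_0\le n/2$, and put
$$n_1=n-n_0,\quad\alpha_1=\alpha-\frac1n,\quad\rho'=\frac{2\Phi^{-1}(1-\alpha_1)}{\sqrt{n_1}},\quad\zeta=\sqrt{\frac{\log 2n}{2n_0}}+Bh.$$
Let $\tilde P$ be the empirical distribution function of the first $n_0$ observations, each rounded down to $h\mathbb Z$. It has countably many possible values, so no measurability question arises.

Apply Lemma 2.2 with $\mathcal G=\mathcal G(\tilde P,\zeta)$, $\rho=\rho'$ and $\Omega=\omega_{\mathcal G^+}(\rho')+h^s$. Set
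$$\tilde\theta_n=\frac1{n_1}\sum_{j>n_0}g(Y_j),\qquad I_n=\tilde\theta_n\pm\Big(\frac\Omega2+B_1h^s+\frac{2\operatorname{osc}g}{\alpha_1^{3/2}n_1}\Big). \tag{2.5}$$
If $\mathcal G(\tilde P,\zeta)$ is empty, set $I_n=\{0\}$.

**Theorem 2.1:** Suppose Assumption C holds, and let $\mu$ be any probability measure. Put $\delta=(s-r)/(4s+2)$ and choose
$$h=n^{4\delta-1},\qquad\lambda=n^{-2\delta},\qquad n_0=\lceil n^{1-\delta}\rceil.$$

i) $I_n$ is valid on $\mathcal F$ for every $n$ for which it is defined.

ii) For large $n$, uniformly over all $\mathcal G=\mathcal G(P_{f^\circ},\eta)$ with $f^\circ\in\mathcal F$ and $n^{-\delta}\le\eta\le1$,
$$\ell_n(\mathcal G)=\big(1+O(n^{-\delta})\big)\,\omega_{\mathcal G}(2z/\sqrt n), \tag{2.6}$$
$$\sup_{f\in\mathcal G}\Pr\nolimits_f\big\{|I_n|>(1+Cn^{-\delta})\,\ell_n(\mathcal G)\big\}\le1/n. \tag{2.7}$$

iii) For each $f\in\mathcal F$, with probability at least $1-1/n$, the conditional law of $\tilde\theta_n$ given $\tilde P$ is within $L^1$-Wasserstein distance $Cn^{-\delta}|I_n|$ of the normal law with the same mean and variance.

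The constants depend on $\mu$ only through a lower bound on $c_\mu$.

**Remark 1:** The competitor in (2.7) is told that $f\in\mathcal G$ and need only be valid there, while $I_n$ does not depend on $\mathcal G$. The relative error is polynomially small even for normal errors, where the length itself is logarithmic. The theorem is also uniform over tight families of errors, so it covers noise levels that decrease with $n$.

**Remark 2:** For $\alpha<1/4$, an interval with total noncoverage $2\alpha$ has at most $2\alpha$ in each tail. By (2.6) and (3.1) below, giving up equal tails can therefore shorten the minimax length asymptotically by at most the factor $\Phi^{-1}(1-2\alpha)/z$. At 95% coverage this factor is about $0.84$, as in Donoho's Gaussian theory.

**Corollary 2.1:** In the Hölder setting:

i) If $\{t:\phi(t)\ne0\}$ is dense, then $|I_n|\to0$ in probability at every $f\in\mathcal F$.

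ii) Let $m>1/2$, and use instead $h=n^{-1/2}$, $\lambda=n^{-1/2}\log n$ and $n_0=\lceil n/\log n\rceil$. Suppose that $\|f^\circ\|_m<B$, $f^\circ(x_0)>0$ and $\eta_n\sqrt n/\log n\to\infty$. Then, for every $\mu$, (2.6) and (2.7) hold for $\mathcal G(P_{f^\circ},\eta_n)$ with $o(1)$ in place of $n^{-\delta}$.

The next result is a studentized limit theorem of Fan's type. It concerns an efficient estimator and needs no classification of errors.

**Theorem 2.2:** In the Hölder setting, let $\mu$ be any law with $\ell_n(\mathcal F)\to0$. There are nonrandom bounded functions $g_n$ such that $\bar\theta_n=n^{-1}\sum_1^ng_n(Y_j)$ is the center of an interval that is valid on $\mathcal F$ and has length $(1+o(1))\ell_n(\mathcal F)$. Moreover, for every $f\in\mathcal F$ with $f(x_0)>0$,
$$\sqrt n\,\frac{\bar\theta_n-E\bar\theta_n}{s_n}\xrightarrow{L}N(0,1),$$
where $s_n^2$ is the sample variance of the $g_n(Y_j)$.

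We now ask how small $\ell_n(\mathcal F)$ can be within the two classical families. For the rest of this section we work in the Hölder setting and write
$$R_n(b)=n^{-(m-l)/(2m+2b+1)}.$$

**Case I (ordinary smooth errors).**

**Assumption $O_{\beta,q}$** ($\beta,q>0$): $\phi$ has no zeros, $|\phi(t)|\asymp|t|^{-\beta}$ as $|t|\to\infty$, and $E|\varepsilon|^q<\infty$.

**Theorem 2.3:** Put $\beta_q=2q\beta/(2q+1)$.

i) Under $O_{\beta,q}$, we have $cR_n(\beta_q)\le\ell_n(\mathcal F)\le CR_n(\beta)$ for large $n$.

ii) Let $\beta>3/2$ and $q\ge1$. For every $b\in(\beta_q,\beta)$ there is a law satisfying $O_{\beta,q}$ for which $\ell_n(\mathcal F)=O(R_n(b))$.

**Case II (supersmooth errors).**

**Assumption $S_{\beta,q}$** ($\beta,q>0$): $\phi$ has no zeros, $|\phi(t)|\asymp|t|^{\beta_0}\exp(-|t|^\beta/\gamma)$ as $|t|\to\infty$ for some real $\beta_0$ and $\gamma>0$, and $E\log^q(2+|\varepsilon|)<\infty$.

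**Theorem 2.4:**

i) Under $S_{\beta,q}$, we have $\ell_n(\mathcal F)\ge cR_n(q\beta)$ for large $n$.

ii) Let $\mu_0$, with characteristic function $\phi_0$, satisfy $S_{\beta,q}$. There is a law satisfying $S_{\beta,q}$ such that $\phi(t)/\phi_0(t)$ tends to a positive constant as $|t|\to\infty$, and
$$\ell_n(\mathcal F)=O\big((\log n)^{2+2q}R_n(q\beta)\big).$$

**Remark 3:** These rates do not conflict with the lower bounds of Fan (1991a), which assume bounds on derivatives of $\phi$ or a polynomial tail condition. The extremal laws are specially constructed. The first uses quadratic phases, as do the flat polynomials of Littlewood (1966). The second resembles the random pinhole camera of Dicke (1968).

**Remark 4:** The kernel of Lemma 2.2 solves an infinite-dimensional convex problem, and we do not study its computation. We also leave open whether $\beta_q$ is sharp when $\beta\le3/2$ or $q<1$.

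## 3. PROOFS

Auxiliary notation is local to each proof. For $0<t\le1$ and $f^\circ\in\mathcal F$,
$$\omega_{\mathcal G}(t\rho)\ge t\,\omega_{\mathcal G}(\rho),\qquad\omega_{\mathcal G(P_{f^\circ},t\eta)}(\rho)\ge t\,\omega_{\mathcal G(P_{f^\circ},\eta)}(\rho). \tag{3.1}$$
The first inequality follows by shrinking a pair toward its midpoint, and the second by shrinking it toward $f^\circ$.

**Proof of Lemma 2.1:**

Let $u=p_{f_1}-p_{f_0}$, $p=(p_{f_0}+p_{f_1})/2$ and $\tau=\rho/\sqrt{c_\mu h\lambda}$. Put $v=|u|1_{\{|u|>\tau p\}}$. Then
$$\int v\le\rho^2/\tau=c_\mu h\lambda\tau.$$
Take $\bar w=w*v/\int v$, or $\bar w=w$ if $\int v=0$. By (2.2), $\kappa_h*v\le\lambda\tau p_{\bar w}$. Hence
$$(1-\lambda)|\kappa_h*u|\le\tau\{(1-\lambda)\kappa_h*p+\lambda p_{\bar w}\},$$
which is the asserted inequality. Neither convolution nor mixing with a common density increases $D$. ∎

**Proof of Lemma 2.2:**

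We first find $g_0$ such that
$$|E_fg_0-\theta(f)|+(\rho/2)\,\mathrm{sd}_fg_0\le\Omega/2\qquad(f\in\mathcal G^+). \tag{3.2}$$
Define
$$\Psi(f_0,f_1;g)=\theta(f_1)-\theta(f_0)-E_{f_1}g+E_{f_0}g+\rho\,\mathrm{sd}_{(f_0+f_1)/2}\,g.$$
This is concave in $(f_0,f_1)$ and convex in $g$.

If $D=D(f_0,f_1)>\rho$, take the bounded function $g=2t(p_{f_1}-p_{f_0})/(p_{f_0}+p_{f_1})$, with $0/0=0$. The terms involving $g$ then sum to $-tD(D-\rho)$, which tends to $-\infty$ as $t\to\infty$. If $D\le\rho$, then $g=0$ gives $\Psi\le\omega_{\mathcal G^+}(\rho)$.

Fix $f_*=(1-\lambda)f+\lambda w$ with $f\in\mathcal G$. Then $f_*\in\mathcal G^+$ and $p_{f_*}>0$. Let $S\subset\mathcal G^+$ be the convex hull of a finite set containing $f_*$. By the minimax theorem of K. Fan (1953), the maximum and the infimum of a concave-convex function may be exchanged when it is continuous in the concave variable and that variable ranges over a compact convex set. So some bounded $g$ satisfies $\Psi\le\Omega$ on $S^2$.

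Let $\mathcal K_S$ be the set of all $g$ that are square integrable under each $p_f$, $f\in S$, and satisfy $E_{f_*}g=0$ and $\Psi\le\Omega$ on $S^2$. It is convex and nonempty. Taking $f_0=f_1$ shows that $\mathrm{sd}_fg\le\Omega/\rho$ on $S$. Applying this to $(f+f_*)/2$ gives $|E_fg|\le2\Omega/\rho$. Thus $E_fg^2\le5\Omega^2/\rho^2$ on $S$.

The set $\mathcal K_S$ is closed in $L^2(p_{f_*})$. Indeed, a convergent sequence has an almost everywhere convergent subsequence. Along it the means converge by uniform integrability, and Fatou's lemma applies to the second moments. Being bounded, closed and convex, $\mathcal K_S$ is weakly compact.

These sets decrease as $S$ grows, so they have a common element $g_0$. By concavity of $\mathrm{sd}_f$ in $f$,
$$\sup_{f\in\mathcal G^+}\Big\{\theta(f)-E_fg_0+\frac\rho2\mathrm{sd}_fg_0\Big\}+\sup_{f\in\mathcal G^+}\Big\{E_fg_0-\theta(f)+\frac\rho2\mathrm{sd}_fg_0\Big\}\le\Omega.$$
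Adding a constant to $g_0$ makes the two suprema equal. This proves (3.2).

Now put $g=g_0*\kappa_h$. If $f\in\mathcal G$, then $f*\kappa_h\in\mathcal G^+$, because $p_f\le B$. Also $E_fg=E_{f*\kappa_h}g_0$, and $\mathrm{sd}_fg\le\mathrm{sd}_{f*\kappa_h}g_0$ by Jensen's inequality. This gives (2.3).

Finally, for real $y,y'$ and $f\in\mathcal G$, the density
$$f'=(1-\lambda)f+\tfrac\lambda2\{w(\cdot-y)+w(\cdot-y')\}$$
lies in $\mathcal G^+$. By (2.2) and (3.2),
$$|g(y)-E_{f'}g_0|^2\le\int(g_0-E_{f'}g_0)^2\,\kappa_h(\cdot-y)\le\frac{2\Omega^2}{c_\mu h\lambda\rho^2}.$$
The same bound holds at $y'$, and (2.4) follows. ∎

The following lemma converts these bounds into finite-sample coverage.

**Lemma 3.1:** Let $\xi_1,\dots,\xi_n$ be i.i.d. with mean zero, variance $\sigma^2$ and $|\xi_j|\le M$. For $\alpha\in(0,1/2)$ and $z=\Phi^{-1}(1-\alpha)$,
$$\Pr\{\bar\xi>z\sigma/\sqrt n+2\alpha^{-3/2}M/n\}\le\alpha.$$

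**Proof of Lemma 3.1:**

We may assume $\sigma>0$. Put $x=M/(\sigma\sqrt n)$. If $x>\alpha/2$, Chebyshev's inequality gives the claim.

Otherwise use the Berry–Esseen inequality, whose constant is below one (van Beek (1972)). It bounds the probability by $1-\Phi(z+2\alpha^{-3/2}x)+x$. This function is convex for $x\ge0$, equals $\alpha$ at $x=0$, and is at most $\alpha$ at $x=\alpha/2$. ∎

**Proof of Theorem 2.1:**

We keep $h,\lambda,n_0$ general until the last step. Write
$$\omega=\omega_{\mathcal G}(\rho_n),\quad\tau=(nh\lambda)^{-1/2},\quad\xi=2\zeta+Bh+\lambda,\quad e_n=\tau+\lambda+\frac{n_0}n+\frac\xi\eta.$$

*Validity.* The Dvoretzky–Kiefer–Wolfowitz inequality bounds the probability of a Kolmogorov deviation larger than $x$ by $2e^{-2n_0x^2}$ (Massart (1990)). Rounding adds at most $Bh$. Hence the event
$$\mathcal E=\{\|\tilde P-P_f\|_\infty\le\zeta\}$$
has probability at least $1-1/n$. On $\mathcal E$, inequality (2.3) applies to the true $f$. By Lemma 3.1, each conditional tail error of (2.5) is then at most $\alpha_1$. This proves i).

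*Upper bound.* From now on suppose that $e_n\to0$. By (2.4), $\operatorname{osc}g/n_1\le C\tau\Omega$. If $f\in\mathcal G$ and $\mathcal E$ occurs, the enlarged class used in (2.5) is contained in $\mathcal G(P_{f^\circ},\eta+\xi)$. Since $1\le\rho'/\rho_n\le1+Cn_0/n$, (3.1) gives
$$|I_n|\le(1+Ce_n)\,\omega+Ch^s\qquad\text{on }\mathcal E. \tag{3.3}$$
The right side therefore also bounds $\ell_n(\mathcal G)$.

*Lower bound.* Let $C_1$ be a large constant. Take $f_0,f_1\in\mathcal G(P_{f^\circ},\eta-\xi)$ with $D(f_0,f_1)\le(1-C_1\tau)\rho_n$. The densities $f_0',f_1'$ of Lemma 2.1 lie in $\mathcal G$.

Write $p_{f_1'}=p(1+x/2)$ and $p_{f_0'}=p(1-x/2)$, and put $d=D(f_0',f_1')$. Then
$$|x|\le C\tau,\qquad\int xp=0,\qquad\int x^2p=d^2.$$
The log likelihood ratio of one observation is $x+O(|x|^3)$. Under the two hypotheses it has means $\pm\frac12d^2(1+O(\tau))$ and variances $d^2(1+O(\tau))$.

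We claim that, for large $n$, the two error probabilities of any test between $f_0'$ and $f_1'$ sum to more than $2\alpha+1/n$.

- If $\sqrt n\,d<1/2-\alpha$, the Hellinger bound shows that the total variation distance between the two samples is at most $\sqrt n\,d$. The sum then exceeds $1/2+\alpha$.
- Otherwise, apply the Berry–Esseen inequality to the likelihood ratio test with threshold one, which minimizes the sum. The sum is at least $2\Phi(-z(1-C_1\tau))-C\tau$, where $C$ does not depend on $C_1$. Since $\tau\ge n^{-1/2}$, the claim follows when $C_1$ is large.

Suppose that $[A_-,A_+]$ is valid on $\mathcal G$, and that its length exceeds some $\ell<\theta(f_1')-\theta(f_0')$ with probability at most $1/n$ throughout $\mathcal G$. Reject $f_0'$ when $A_->\theta(f_0')$. This test has error probabilities at most $\alpha$ and $\alpha+1/n$, contrary to the claim. Therefore
$$\ell_n(\mathcal G)\ge\theta(f_1')-\theta(f_0')\ge(1-\lambda)\{\theta(f_1)-\theta(f_0)\}-2B_1h^s.$$
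Taking the supremum over pairs and using (3.1), we get
$$\ell_n(\mathcal G)\ge(1-Ce_n)\,\omega-Ch^s. \tag{3.4}$$

*Tuning.* Adding errors can only decrease $D$. So (3.1) and Assumption C iii) give $\omega\ge c\eta n^{-r}\ge cn^{-r-\delta}$. With the stated choices, $\tau=n^{-\delta}$ and $h^s=n^{-r-2\delta}$. Also $\xi=O(n^{-2\delta})$, because $\delta<1/6$. Thus $e_n$ and $h^s/\omega$ are both $O(n^{-\delta})$, and ii) follows from (3.3) and (3.4).

For iii), the Wasserstein distance between a standardized sum of $n_1$ i.i.d. variables and $N(0,1)$ is at most their standardized third absolute moment divided by $\sqrt{n_1}$ (Goldstein (2010)). On the scale of $\tilde\theta_n$ this is at most $\operatorname{osc}g/n_1\le C\tau|I_n|$. ∎

**Proof of Corollary 2.1:**

i) Suppose that $f_k\in\mathcal F$ and $\|P_{f_k}-P_f\|_\infty\to0$. Then $(f_k)$ is tight. The characteristic function of any weak limit agrees with $\hat f$ wherever $\phi\ne0$, and hence everywhere. So $f_k\to f$ weakly, and the Arzelà–Ascoli theorem gives $\theta(f_k)\to\theta(f)$. It follows that the modulus of $\mathcal G(P_f,n^{-\delta})$ tends to zero. Now apply Theorem 2.1.

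ii) Here $e_n\to0$. The pair $f^\circ\pm\Delta_b$, with $b$ a small multiple of $n^{-1/(2m+1)}$, shows that $\omega\ge cn^{-r}$. Since $m>1/2$, we have $s>2r$, so $h^s=o(\omega)$. Now use (3.3) and (3.4). ∎

**Proof of Theorem 2.2:**

Put $\omega=\omega_{\mathcal F}(\rho_n)$. By Theorem 2.1, $\omega\sim\ell_n(\mathcal F)\to0$, and $\omega\ge cn^{-r}$. Let $h=\omega^{1+1/s}$. Then $h^s=o(\omega)$. Also $nh\to\infty$, because $r(1+1/s)<1$ in the Hölder setting.

Take $g_n$ from Lemma 2.2 with $\eta=\lambda=1$, $\rho=\rho_n$ and $\Omega=\omega+h^s$. Then
$$\operatorname{osc}g_n\le C\omega\sqrt{n/h}=o(n\omega).$$
Together with (2.3) and Lemma 3.1, this gives a valid interval of length $(1+o(1))\omega$.

Next we bound the variance from below. Put $\bar g(x)=Eg_n(x+\varepsilon)$. The function $\Delta_b$ of (2.1) is a difference of two members of $\mathcal F$, so (2.3) gives
$$\Big|\int\bar g\Delta_b-\theta(\Delta_b)\Big|\le C\omega.$$
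If $b$ is a large enough multiple of $\omega^{1/(m-l)}$, it follows that $|\int\bar g\Delta_b|\ge cb^{m-l}$. Since $\int\Delta_b=0$ and $f(x_0)>0$, the Cauchy–Schwarz inequality yields, for large $n$,
$$\operatorname{var}g_n(Y)\ge\operatorname{var}\bar g(X)\ge\frac{(\int\bar g\Delta_b)^2}{\int\Delta_b^2/f}\ge cb^{-2l-1}.$$
Hence
$$\frac{(\operatorname{osc}g_n)^2}{n\operatorname{var}g_n(Y)}\le C\omega^{\,1-1/s+(2l+1)/(m-l)}\to0.$$
This implies Lyapounov's condition. By Chebyshev's inequality it also implies that $s_n^2/\operatorname{var}g_n(Y)\to1$ in probability. ∎

In the remaining proofs, $\hat K$ is smooth and even, equals one on $[-1,1]$, and vanishes outside $[-2,2]$. Define $G_T$ by
$$\hat G_T(t)=\hat K(t/T)\sum_j a_j(-it)^j.$$
The usual bias bound gives $|G_T*f(x_0)-\theta(f)|\le CT^{l-m}$ for $T\ge1$. The estimator $n^{-1}\sum g(x_0-Y_j)$ has mean $g*\mu*f(x_0)$. By Chebyshev's inequality, a constant times its maximal root mean squared error bounds $\ell_n(\mathcal F)$.

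**Proof of Theorems 2.3 i) and 2.4 i):**

Under $O_{\beta,q}$, the Fourier kernel $\hat g=\hat G_T/\phi$ gives variance at most $B\|g\|_2^2/n\le CT^{2l+2\beta+1}/n$. Optimizing over $T$ proves the upper bound.

For the lower bounds, take a real Schwartz function $\psi$ with $\psi^{(l)}(0)\ne0$ and with $\hat\psi$ supported in $1\le|t|\le2$. Put
$$\Delta=cT^{-m}\psi(T(\cdot-x_0)),\qquad u_k=\|\Delta*\mu\|_{L^2[k,k+1]},\qquad U=\sum_{k\in\mathbb Z}u_k.$$
For $T,L\ge1$,
$$U\le CT^{-m-1/2}\Big\{\sqrt L\sup_{T\le|t|\le2T}|\phi(t)|+\Pr(|\varepsilon|>L)+L^{-q}\Big\}. \tag{3.5}$$
To see this, bound the terms with $|k-x_0|\le2L+2$ by the Cauchy–Schwarz inequality and Plancherel's identity. For the other terms use Minkowski's inequality. A shift by $|\varepsilon|\le L$ contributes $O(T^{-m-1/2}L^{-q})$ by the decay of $\psi$, and any other shift contributes $O(T^{-m-1/2})$.

Let $w_0$ be a Cauchy density with $\|w_0\|_m\le B/2$, and put $\bar w=U^{-1}\sum u_kw_0(\cdot-k)$. For small $c$, the two densities $(w_0+\bar w)/2\pm\Delta$ belong to $\mathcal F$. For large $T$, their $\theta$-values differ by at least a constant times $T^{l-m}$. Since $p_{\bar w}\ge cu_k/U$ on $[k,k+1]$, their distance $D$ is at most $CU$.

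In Case I take $L=T^{2\beta/(2q+1)}$, so that the braces in (3.5) are $O(T^{-\beta_q})$. In Case II take $L=\exp(T^\beta/(2\gamma))$, so that they are $O(T^{-q\beta})$. Choose $T$ to make the resulting bound on $D$ equal to $\rho_n$, and apply (2.6). ∎

**Proof of Theorem 2.3 ii):**

Put $a=2(\beta-b)$. The hypotheses give $a(q+1/2)<\beta$ and $b>1$. For a small $\iota>0$ and $j\ge1$, set
$$T_j=2\pi4^j,\quad N_j=T_j^a,\quad\Gamma_j=T_jN_j,\quad\Lambda_j=T_j^\iota,\quad M_j=\Lambda_jN_j.$$
We drop the index $j$ when it is clear. The frequencies in $[T_j,T_{j+1}]$ will be carried by a comb of about $M_j$ narrow peaks with slowly changing spacing.

*Step 1: combs.* For integrable $W$, define the measure
$$\sigma_j[W]=\int W(\xi)\sum_{k\in\mathbb Z}e^{-(k-\xi)^2/(4M^2)}\,\delta_{k-(k-\xi)^2/(4\Gamma)}\,d\xi,$$
where $\delta_y$ is the unit mass at $y$. With $v=M^{-2}+it/\Gamma$, Poisson summation gives
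$$\widehat{\sigma_j[W]}(t)=\sqrt{4\pi/v}\,\sum_k\hat W(t-2\pi k)\,e^{-(t-2\pi k)^2/v}. \tag{3.6}$$
For $t>0$, put $\vartheta=\Gamma/(tM^2)$ and $Z=(\Gamma/(tM))^2/(1-i\vartheta)$. Then
$$v=\frac{it}\Gamma(1-i\vartheta),\qquad-\frac1v=\frac{i\Gamma}t-Z. \tag{3.7}$$

Let $H$ be smooth and nondecreasing, with $H=0$ on $(-\infty,-1]$ and $H=1$ on $[1,\infty)$. Define
$$\hat W_j(t)=H(M_j(t+\pi))-H(M_j(t-\pi)),$$
$$\chi_j(t)=H(M_j(t-T_j))-H(M_{j+1}(t-T_{j+1})),$$
$$\hat u_j(t)=\chi_j(t)\,t^{-\beta}\sqrt{it/(4\pi\Gamma_j)}.$$
Put $A=T^{-\beta}N^{-1/2}$. Integration by parts gives
$$|W_j(y)|\le\frac{C(1+|y|/M)^{-q-3}}{1+|y|},\qquad|u_j(y)|\le\frac{CAT(1+|y|/M)^{-q-3}}{1+T|y|}.$$

*Step 2: positivity.* Fix $\psi(y)\asymp(1+|y|)^{-q-3}$ with $\hat\psi$ supported in $[-1,1]$. Such a function is obtained by convolving $(1+|y|)^{-q-3}$ with a nonnegative band-limited Schwartz function. Write $\psi_x=\psi(\cdot/x)/x$. With $x$ running over integer powers of two,
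$$W_j^+=C\sum_{1\le x\le M}\psi_x\ge|W_j|,\qquad u_j^+=CA\Lambda\sum_{\Lambda/T\le x\le M}\psi_x\ge|u_j|.$$

Let $\|\cdot\|_V$ denote the supremum norm plus the total variation. This norm is submultiplicative. The transform $\hat W_j^+$ is supported in $[-1,1]$, with $\|\hat W_j^+\|_V\le Cj$. The transform $\hat u_j^+$ is supported in $|t|\le T/\Lambda$, with $\|\hat u_j^+\|_V\le CjA\Lambda$.

The function
$$\nu_j=2\operatorname{Re}\big(u_j*\sigma_j[W_j]\big)+2u_j^+*\sigma_j[W_j^+]$$
is nonnegative and is at most twice its second term. Since $M^2/\Gamma\le M$,
$$\int(1+|y|^q)\nu_j\le Cj^2A\Lambda M^{1+q},\qquad\sum_k\sup_{[k,k+1]}\nu_j\le Cj^2A\Lambda MT.$$
Both bounds are summable in $j$ when $\iota$ is small.

Put $\nu=\sum\nu_j$. For $0<c_1<1/\int\nu$ and real $y_1$, let the error density $f_\varepsilon$ be $c_1\nu$ plus $1-c_1\int\nu$ times the $N(y_1,1)$ density. A zero of $\phi$ at $t>0$ determines $c_1$, and determines $y_1$ modulo $2\pi/t$. As $\hat\nu$ is $C^1$, the pairs $(c_1,y_1)$ that produce a zero lie on countably many $C^1$ curves. Choose a pair outside this null set. Then $\phi$ has no zeros, $E|\varepsilon|^q<\infty$, and
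$$\sum_k\sup_{[k,k+1]}f_\varepsilon<\infty. \tag{3.8}$$

*Step 3: the form of $\phi$.* Let $j$ be large, and let $J\subset[T_j,T_{j+1}]$ be an interval between consecutive multiples of $\pi$. Let $t_0$ be its endpoint in $2\pi\mathbb Z$, and put $Q(t)=(t-t_0)^2/t$. Then $Q''=2t_0^2/t^3\ge c/T_j$ on $J$. In the rest of the proof, $\|\cdot\|_V$ is taken on $J$.

By (3.6) and (3.7), the first terms of the $\nu_{j'}$ contribute to $t^\beta\hat\nu(t)$ the sum
$$\sum_{j',k}\chi_{j'}(t)\hat W_{j'}(t-2\pi k)\;e^{i\Gamma_{j'}(t-2\pi k)^2/t}\;\Big[(1-i\vartheta_{j'})^{-1/2}e^{-Z_{j'}(t-2\pi k)^2}\Big].$$
The weights $\chi_{j'}\hat W_{j'}(\cdot-2\pi k)$ sum to one. Boundedly many of them are nonzero on $J$, and each has bounded $V$-norm. For these terms the bracket is $1+O(\Lambda_j^{-2})$ in $V$-norm.

A phase other than $\Gamma_jQ$ occurs only within $C/M_j$ of an endpoint of $J$. It agrees with $\Gamma_jQ$ at that endpoint, and both phases have derivative $O(N_j)$. The sum therefore equals $e^{i\Gamma_jQ}(1+d_j)$, with $\|d_j\|_V\le C/\Lambda_j$.

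The second term of $\nu_{j'}$ contributes
$$E_{j'}(t)=2t^\beta\,\hat u_{j'}^+(t)\,\hat W_{j'}^+(t-t_0)\sqrt{4\pi/v_{j'}}\;e^{-(t-t_0)^2/v_{j'}}.$$
This vanishes unless $t\le T_{j'}/\Lambda_{j'}$, which forces $j'>j$. Since $|v_{j'}|\ge t/\Gamma_{j'}$, on its support
$$|E_{j'}|\le Cj'^2\Lambda_{j'}(t/T_{j'})^{\beta-1/2}\le C\epsilon_{j'},\qquad\epsilon_{j'}=j'^2\Lambda_{j'}^{3/2-\beta}.$$
The $\epsilon_{j'}$ are summable because $\beta>3/2$. There are two possibilities.

- If $\vartheta_{j'}\le2$ on $J$, then $\operatorname{Re}Z_{j'}\ge|Z_{j'}|/\sqrt5$ and $|dZ_{j'}/dt|\le C|Z_{j'}|$. So $e^{-Z_{j'}(t-t_0)^2}$ has bounded $V$-norm, and $E_{j'}=d_{j'}e^{i\Gamma_{j'}Q}$ with $\|d_{j'}\|_V\le C\epsilon_{j'}$.
- Otherwise $\vartheta_{j'}\ge1$ on $J$, so $\operatorname{Re}(1/v_{j'})\ge M_{j'}^2/2$ and $\int_J|E_{j'}|\le C\epsilon_{j'}/M_{j'}$. In this case put $d_{j'}=0$.

Collect the terms of the second kind, together with the normal component, in a remainder $R$. On $J$ we obtain
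$$c_1^{-1}t^\beta\phi(t)=e^{i\Gamma_jQ}\Big\{1+\sum_{j'\ge j}d_{j'}e^{i(\Gamma_{j'}-\Gamma_j)Q}\Big\}+R(t). \tag{3.9}$$
Here $\sum\|d_{j'}\|_V+\sup_J|R|\to0$ uniformly in $J$ as $j\to\infty$, and $\int_J|R|\le CN_j^{-1/2}$. In particular $|t|^\beta|\phi(t)|\to c_1$, so $O_{\beta,q}$ holds.

*Step 4: the variance.* Expand the reciprocal of (3.9) in a geometric series. Up to an error $O(|R|)$, it is a sum of terms $d\,e^{i\Gamma Q}$ with $\sum\|d\|_V\le C$. In each term $|\Gamma|\ge\Gamma_j$, because $\Gamma_{j'}\ge4\Gamma_j$ for $j'>j$.

Van der Corput's lemma states that $|\int_Jd\,e^{iF}|\le C\|d\|_V(\min_J|F''|)^{-1/2}$ for smooth real $F$ (Stein (1993), Chapter VIII). Hence, for every $d$ of bounded variation and uniformly in $y$,
$$\Big|\int_J\frac{d(t)e^{-ity}}{\phi(t)}\,dt\Big|\le C\|d\|_V\,T_j^\beta N_j^{-1/2}=C\|d\|_V\,T_j^{\,b}. \tag{3.10}$$
Negative frequencies follow by conjugation, and $1/\phi$ is bounded on bounded sets.

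Let $\hat g=\hat G_T/\phi$, now with an arbitrary $T\ge1$. Choose a Schwartz function $\psi^*$ with $|\psi^*|\ge1$ on $[0,1]$ and with spectrum in $[-1,1]$. By Plancherel's identity and (3.10), for every $y$,
$$\int_y^{y+1}g^2\le C\int\Big|\int\hat g(t')\,\widehat{\psi^*}(t-t')\,e^{-it'y}dt'\Big|^2dt\le CT^{2l+2b+1}.$$
With (3.8), this gives $Eg(x_0-Y)^2\le CT^{2l+2b+1}$ for all $f$. Taking $T=n^{1/(2m+2b+1)}$ completes the proof. ∎

**Proof of Theorem 2.4 ii):**

*Step 1: the law.* Fix an even Schwartz density $\psi$ with $\hat\psi\ge1/2$ on $[-2,2]$ and $\hat\psi=0$ outside some interval $[-R,R]$. Write $\psi_x=\psi(\cdot/x)/x$. For $j\ge j_0$, with $j_0$ large, put
$$T=2^j,\qquad\bar k=j^2,\qquad N=\Big\lceil2^{\bar k}\max_{|t|\le RT}|\phi_0(t)|^{-4}\Big\rceil,$$
$$L=N^{7\bar k},\qquad\eta_j=j^{-2}(j^2T^\beta)^{-q}.$$
Independently for each $j$, draw i.i.d. points $b_1,\dots,b_N$ from $\psi_L$, and let $\sigma_j$ be their empirical measure. Define
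$$\mu=\Big(1-\sum_j\eta_j\Big)\mu_0+\sum_j\eta_j\,\psi_{2^{-j}}*\sigma_j.$$
Since $\log L\le Cj^2T^\beta$, the logarithmic moment of order $q$ of $\mu$ has finite expectation. It is therefore finite almost surely.

For $|t|\ge1$, the variable $\hat\sigma_j(t)$ has mean zero. Except with probability $O(1/N)$, the Lipschitz constant of $\hat\sigma_j$ is at most $NL$. Apply Hoeffding's inequality on a grid of mesh $1/(N^2L)$, and use $\bar k\le\log_2N$. With probability $1-O(1/N)$ we get
$$|\hat\sigma_j(t)|\le N^{-1/4}\le|\phi_0(t)|,\qquad1\le|t|\le RT. \tag{3.11}$$

If (3.11) holds for all $j$, then $\phi/\phi_0\to1-\sum\eta_j$. Moreover, $|\phi|$ lies between $|\phi_0|/2$ and $2|\phi_0|$ on the whole line. The same bounds hold for $|\hat\nu|$, where
$$\nu=\mu-\eta_j\psi_{1/T}*\sigma_j.$$

*Step 2: the kernel.* Fix $j$, and write $\eta=\eta_j$, $G=T^{-l}G_T$ and $\mathcal H=\{t:|\hat\nu(t)|\le\eta/4\}$. Define real functions with spectrum in $[-2T,2T]$ by
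$$\hat V_k=\hat G\,1_{\mathcal H}\Big(\frac{-\hat\nu}{\eta\hat\psi(\cdot/T)}\Big)^k,\qquad\hat U_{k+1}=\frac{\hat V_k}{\eta\hat\psi(\cdot/T)},\qquad\hat U_0=\frac{\hat G\,1_{\mathcal H^c}}\phi .$$
For $I\subset\{1,\dots,N\}$ let $b_I=\sum_{v\in I}b_v$, and put
$$S_k=\sum_{|I|=k}\delta_{-b_I},\qquad S_k'=\sum_{|I|=k}\sum_{v\notin I}\delta_{b_v-b_I},\qquad g=U_0+\sum_{k=1}^{\bar k}U_k*S_k.$$
Counting gives $S_k*\sigma_j=S_{k-1}+N^{-1}\{S_k'-(k-1)S_{k-1}\}$. Also $U_k*\nu=-V_k$ for $k\ge1$. The sum defining $g*\mu$ therefore telescopes:
$$g*\mu=G-V_{\bar k}*S_{\bar k}+\frac1N\sum_{k=1}^{\bar k}V_{k-1}*\{S_k'-(k-1)S_{k-1}\}. \tag{3.12}$$

*Step 3: separation of translates.* Consider the functions $V_0,\dots,V_{\bar k}$, $U_1,\dots,U_{\bar k}$, $U_1^2$ and $U_1^2*\nu$. They are independent of $b_1,\dots,b_N$. Each has spectrum in $[-4T,4T]$ and $L^2$ norm at most $T^C$. Any such function $V$ satisfies
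$$\sum_{k\in\mathbb Z}\sup_{[k,k+1]}V^2\le C(\|V\|_2^2+\|V'\|_2^2),$$
and for large $j_0$ these sums total at most $N$. So all the listed functions are bounded by $N^{-\bar k-3}$ in absolute value outside a union $E$ of at most $N^{2\bar k+7}$ unit intervals.

The measures $S_k$ and $S_k'$, $k\le\bar k$, have at most $N^{\bar k+2}$ atoms in all. The difference of any two atoms is a nonzero integer combination of the $b_v$, so it has density at most $C/L$. The corresponding translates of $E$ are thus disjoint, except with probability at most $CN^{6\bar k+18}/L=O(1/N)$. When they are disjoint, each listed $V$ and each of these measures $S$ satisfy
$$|V*S(y)|\le\max_{x\in\operatorname{supp}S}|V(y-x)|+1/N. \tag{3.13}$$

For large $j_0$ the failure probabilities sum to less than one. Fix a realization that has a finite logarithmic moment and satisfies (3.11) and (3.13) for every $j$. This $\mu$ satisfies $S_{\beta,q}$.

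*Step 4: the risk.* We have $\|V_k\|_\infty\le CT2^{-k}$. So (3.12) and (3.13) give $\|g*\mu-G\|_\infty\le CT2^{-j^2}$. The kernel $T^lg$ therefore has bias $O(T^{l-m})$.

Next, $\int\min(1,|\phi_0|/\eta)\le Cj^{1/\beta}\le C\sqrt T$. Hence $\|U_k\|_\infty\le C2^{-k}\sqrt T/\eta$ for $k\ne1$, and by (3.13),
$$g^2\le2U_1^2*S_1+CT/\eta^2.$$
Furthermore, $\|U_1\|_2^2\le CT/\eta^2$ and
$$U_1^2*S_1*\mu=(U_1^2*\nu)*S_1+\eta\,U_1^2*\psi_{1/T}+\frac\eta N\,U_1^2*S_1'*\psi_{1/T}.$$
Since $\hat\nu$ is integrable, $\nu$ has a density bounded uniformly in $j$. By (3.13), the first term is $O(T/\eta^2)$ and the third is $O(1)$. After convolution with $f$, the second term is at most $B\|U_1\|_2^2$.

The estimator with kernel $T^lg$ thus has variance at most
$$\frac{CT^{2l+1}}{n\eta^2}=\frac{Cj^{4+4q}\,T^{2l+2q\beta+1}}{n}.$$
Choosing $2^j\asymp n^{1/(2m+2q\beta+1)}$ completes the proof. ∎
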